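# On the Hardness of Training Neural Networks Without Memorizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any $N$ labeled points can be fit efficiently by a depth-2 network with $O(N)$ neurons, while finding the narrowest network that fits them is NP-hard. We determine the complexity of the range in between. For every $\epsilon>0$, it is NP-hard to distinguish samples that a depth-2 ReLU network of width $N^{\epsilon}$ fits exactly from samples on which every such network of width $N^{1-\epsilon}$, with arbitrary real weights, is barely better than a coin toss. The same gap holds for threshold networks of any depth and, under a mild bound on the weights, for the usual smooth activations. We also show that, unless NP = RP, depth-2 ReLU networks cannot be PAC learned by depth-2 ReLU networks of any polynomial size.

## 1 Introduction

Neural networks are routinely given many more neurons than the task requires, partly because wide networks seem easier to optimize. In one regime this is provable: with about one neuron per training example, fitting the data is a problem in linear algebra [3, 20]. A network of that size can store arbitrary labels, so its success says nothing about structure in the data. This paper asks whether any substantially smaller amount of extra width makes training tractable.

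A *depth-2 network* of width $M$ with activation $\sigma$ is a function
$$f(x)=\langle w_0,x\rangle+\theta_0+\sum_{j=1}^M c_j\,\sigma(\langle w_j,x\rangle+\theta_j).$$
A *sample* is a list of $N$ pairs $(x,y)\in\mathbb Z^d\times\{\pm1\}$ in which equal points have equal labels. We say that $f$ *fits* the sample if $f(x)=y$ for every pair. The *accuracy* of $f$ is the fraction of pairs with $\mathrm{sign}(f(x))=y$, where $\mathrm{sign}(0)=1$.

Suppose that some network of width $M_0$ fits the sample. There are three levels of freedom that we might give a training algorithm:

1. *No extra width:* it must return a network of width $M_0$.
2. *Polynomial extra width:* it may use $\mathrm{poly}(d,M_0)$ neurons.
3. *Anything short of memorization:* it may use $\mathrm{poly}(d,M_0)\cdot N^{\rho}$ neurons, for a constant $\rho<1$.

An algorithm of the third kind is called an Occam algorithm, and it suffices for PAC learning [6].

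The first level is well understood. Blum and Rivest [5] proved NP-hardness for two threshold neurons, and there are now many hardness results for ReLU networks of a prescribed size [4, 7, 12, 14, 19].

Beyond that level, the NP-hardness results we know of restrict the learner in one of two ways. Some restrict the output layer. Building on the coloring reduction of [22], Alekhnovich et al. [1] showed that an intersection of halfspaces is hard to learn by an intersection of polynomially many halfspaces (see also [9]). This argument needs each halfspace to be correct on all the positive examples, so it does not apply when output weights of both signs can cancel. Other results allow a general output layer but few neurons. Khot and Saket [17] showed that an intersection of two halfspaces is hard to learn by any function of a *constant* number of halfspaces, and Ghoshal and Saket [13] extended this to 2-term DNF. For general circuits, Hirahara [16] obtained hardness with a subpolynomial gap in size.

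Cryptographic assumptions rule out learning with any hypothesis class [10, 18], and therefore rule out all three levels. However, there are formal obstacles to deriving such representation-independent results from NP-hardness [2]. To our knowledge, it has remained open whether the second and third levels are NP-hard for networks with an ordinary linear output layer.

We show that they are. Our results are the following:

- For ReLU networks with unrestricted weights, distinguishing width $N^\epsilon$ from width $N^{1-\epsilon}$ is NP-hard under a deterministic reduction. Hence there is no Occam algorithm unless P = NP. The exponent is optimal.
- The phenomenon extends to other activations:
  - It holds for every piecewise polynomial activation that is not a polynomial. For polynomials it fails.
  - With a first layer of threshold units, it holds whatever function the remaining layers compute.
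  - It holds for sigmoid, tanh, softplus, GELU and SiLU, provided the output weights and the inverse margin are at most $2^{N^C}$, for any fixed $C$. For sigmoid and tanh the depth is unrestricted.
- Under NP $\ne$ RP, the results for piecewise polynomial and threshold networks hold for inputs with logarithmically many bits per coordinate, and they rule out PAC learning.
- On the Boolean cube, DNF formulas cannot be weakly learned by halfspaces with any inverse polynomial advantage, unless NP = RP. The same holds, under the squared loss, for depth-2 networks of polynomial path norm.

The construction combines several known ideas. We use the gap for chromatic number of [11, 24], and amplify it as in [1] by encoding $r$-tuples of vertices in dimension $rn$. We place nearby points with opposite labels, as in [17], and let the labels alternate along a line, as in [23]. The new ingredient is an arrangement of short segments such that any hyperplane meeting many of them reveals a large independent set. This statement involves no labels, so it is unaffected by how the neurons are later combined.

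The results have two limits. The small network has growing width, whereas in [13, 17] it has constant width. Also, we prove nothing about ReLU networks of depth greater than two, or about smooth activations with entirely unbounded weights.

## 2 Two Cases in Which Extra Width Helps

We call $\sigma$ *piecewise polynomial* if it has finitely many breakpoints and agrees with a polynomial on each open interval they determine. The breakpoints, the values at them, and the coefficients are assumed rational. We write $\beta$ for the number of breakpoints and $q\ge1$ for a bound on the degrees. Examples are ReLU, leaky ReLU, squared ReLU, hard tanh and the threshold function.

**Lemma 1.** *If $\sigma$ is piecewise polynomial and is not a polynomial, then there is a depth-2 network $\psi:\mathbb R\to\mathbb R$ of width $q+2$, with rational weights, such that $\psi(0)=1$ and $\psi(t)=0$ for $|t|\ge1$.*

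The next theorem records two known upper bounds, which show that our main result cannot be improved. The first is memorization, and the second is the linearization of polynomial networks [20].

**Theorem 1.** *Let $\sigma$ be piecewise polynomial.*

1. *If $\sigma$ is not a polynomial, a network of width $O(N)$ that fits a given sample can be found in polynomial time.*
2. *If $\sigma$ is a polynomial and some depth-2 network fits the sample, then one of width $O(d^q)$ can be found in polynomial time.*

All proofs are in the appendix.

## 3 The Hardness of Training Wide Networks

We reduce from the following problem. Here $\alpha(G)$ is the size of a largest independent set of $G$.

**Theorem 2** (Feige and Kilian [11]; derandomized in the proof of Theorem 1.2 of Zuckerman [24]). *For every $\eta>0$, it is NP-hard to distinguish $n$-vertex graphs that are $n^\eta$-colorable from those with $\alpha(G)\le n^\eta$.*

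It is convenient for the color classes to be maximal, so that every vertex outside a class has a neighbor in it.

**Corollary 1.** *For every $\eta>0$, given a graph $G$ on $[n]$ and an integer $k\le n^\eta$, it is NP-hard to distinguish the following cases.*

- *Yes: $[n]$ can be partitioned into $k$ maximal independent sets.*
- *No: $\alpha(G)\le n^\eta$.*

### 3.1 From Graphs to Samples

Fix an integer $r\ge2$ and an even integer $H\ge 2$. Let $\Gamma(u)$ be the set of neighbors of $u$. We work in dimension $d=rn$, with standard basis $e_{a,u}$, where $a\in[r]$ and $u\in[n]$. The *directions* are the vectors $e_{a,u}$ together with
$$e_{a,u}+\sum_{z\in\Gamma(u)}e_{a,z}-e_{1,u'}\qquad(2\le a\le r,\ \ u,u'\in[n]).\tag{1}$$
List them as $g_1,\dots,g_m$, where $m=rn+(r-1)n^2$.

For a tuple $v\in[n]^r$, let $J(v)\subseteq[m]$ index the following directions:

- the vectors $e_{a,u}$ with $a\in[r]$ and $u\in\Gamma(v_a)$;
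- for each $a\ge2$, the vector in Eq. (1) with $u=v_a$ and $u'=v_1$.

A *segment* is specified by a tuple $v$ and integers $\xi_j\ge H$ for $j\in J(v)$. Its base point and step are
$$p=\sum_{j\in J(v)}\xi_jg_j,\qquad s=e_{1,v_1},$$
and it consists of the $H$ examples
$$x=p+ts,\qquad y=(-1)^{t+1},\qquad t=0,\dots,H-1.$$

Labels never conflict, because $x$ determines $v$ and $t$. Indeed, $v_1$ indexes the only negative coordinate of the first block, $v_a$ indexes the smallest positive coordinate of block $a\ge2$, and $t=\sum_a x_{a,v_a}$.

In the Yes case, a few linear functions recover the position along every segment.

**Lemma 2.** *In the Yes case there is a set $W\subseteq\{0,1\}^d$ of size $k^r$ with the following property. For every example $x=p+ts$ of every segment, one $w\in W$ satisfies $\langle w,x\rangle=t$, and all the others satisfy $\langle w,x\rangle\ge H$.*

In the No case we want each hyperplane to stay far from almost all the segments. For an integer $\Lambda\ge H$, call the affine function $\langle w,\cdot\rangle+\theta$ *$\Lambda$-close* to a segment if
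$$\langle w,s\rangle\ne0\quad\text{and}\quad|\langle w,p\rangle+\theta|\le\Lambda\,|\langle w,s\rangle|.$$
An affine function that is not $\Lambda$-close is either constant on $\{p+ts:0\le t\le H\}$ or has no zero there.

**Lemma 3.** *Let $\alpha=\alpha(G)$.*

1. *Number the tuples $i=1,\dots,n^r$, and give the $i$-th tuple the coefficients $\xi_j=R^{ij}$, where $R=8m^2n\Lambda$. Then every affine function is $\Lambda$-close to at most $\alpha^r+m^2$ of these $n^r$ segments.*
2. *Let $Q\ge H$. Draw $v$ uniformly, and draw each $\xi_j$ independently and uniformly from $\{Q+1,\dots,2Q\}$. Then every fixed affine function is $\Lambda$-close to the resulting segment with probability at most $(\alpha/n)^r+9n\Lambda/Q$.*

The idea is that, apart from rare coincidences, a hyperplane can pass near $p$ only by being almost parallel to every direction in $J(v)$. This forces $|w_{a,v_a}|$ to be a strict local maximum on $G$ in all $r$ blocks at once, and strict local maxima form an independent set.

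### 3.2 Piecewise Polynomial Activations

If no breakpoint of any neuron is met on a segment, then the network is a polynomial of bounded degree along it and cannot follow the alternating labels. This gives our main result.

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and a piecewise polynomial $\sigma$ that is not a polynomial. Given a sample of size $N$ in dimension $d\le N^\epsilon$, it is NP-hard to distinguish the following cases.*

- *Yes: some depth-2 network of width at most $N^\epsilon$ fits the sample.*
- *No: every depth-2 network of width at most $N^{1-\epsilon}$, with arbitrary real weights, has accuracy at most $\frac12+N^{-\epsilon/11}$.*

**Corollary 2.** *Let $\sigma$ be as in Thm. 3, and fix $C>0$ and $\rho<1$. Unless P = NP, no polynomial-time algorithm, given a sample that is fit by a network of width $M_0$, always returns a depth-2 network of width at most $(dM_0)^CN^\rho$ and accuracy at least $0.51$.*

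Together with Thm. 1, this is a dichotomy for piecewise polynomial activations. If $\sigma$ is a polynomial, efficient training needs only $\mathrm{poly}(d)$ neurons. Otherwise the minimum width can be approximated within $O(N)$ but, unless P = NP, not within $N^{1-\epsilon}$.

For threshold units the layers after the first play no role in the argument.

**Theorem 4.** *Fix $\epsilon\in(0,1)$. Given a sample of size $N$ in dimension $d\le N^\epsilon$, it is NP-hard to distinguish the following cases.*

- *Yes: the labels are given by an intersection of at most $N^\epsilon$ halfspaces with weights in $\{0,1\}$.*
- *No: every Boolean function of at most $N^{1-\epsilon}$ halfspaces has accuracy at most $\frac12+N^{-\epsilon/11}$.*

This covers layered threshold networks of any depth. It also covers decision trees and forests with linear tests, when their size is measured by the total number of nodes.

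### 3.3 Smooth Activations

Can a smooth activation avoid these lower bounds? Call a Lipschitz function $\sigma$ *asymptotically affine* if there are affine functions $\ell_+,\ell_-$ and a constant $L$ such that
$$|\sigma(z)-\ell_\pm(z)|\le L/|z|\qquad\text{for }\pm z\ge1.$$
Sigmoid, tanh, arctan, softplus, GELU, SiLU and ELU all qualify.

**Theorem 5.** *Fix $\epsilon\in(0,1)$, a positive integer $C$, and an asymptotically affine $\sigma$ that is not affine. Put $B=2^{N^C}$. Given a sample of size $N$ in dimension $d\le N^\epsilon$, it is NP-hard to distinguish the following cases.*

- *Yes: some depth-2 network of width at most $N^\epsilon$, with weights of magnitude $\mathrm{poly}(N)$, satisfies $|f(x)-y|\le1/N$ on the whole sample.*
- *No: every depth-2 network of width at most $N^{1-\epsilon}$ with all $|c_j|\le B$ satisfies $yf(x)\ge1/B$ on at most a $\frac12+N^{-\epsilon/11}$ fraction of the sample.*

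*If $\sigma$ is bounded, the No case also covers every function*
$$f(x)=F\big(\sigma(\langle w_1,x\rangle+\theta_1),\dots,\sigma(\langle w_M,x\rangle+\theta_M)\big)$$
*in which $M\le N^{1-\epsilon}$ and $F$ is $B$-Lipschitz in the maximum norm.*

The first-layer weights are unrestricted. The last statement applies to layered sigmoid networks of any depth, since at most $N$ neurons with weights at most $2^{N^{C}}$ give a Lipschitz constant of at most $2^{N^{C+2}}$ for large $N$.

## 4 Learning from Random Examples

### 4.1 Small Integer Inputs

The deterministic reduction uses coordinates with $\mathrm{poly}(N)$ bits. Random segments remove the need for such large numbers.

**Theorem 6.** *Under randomized reductions, Thm. 3 and Thm. 4 hold for samples whose coordinates have $O(\log N)$ bits.*

Random segments also give hardness in the PAC model. The learner receives $d$, a bound $\ell$ on the bit length of the coordinates, a bound $M_0$ on the width of the target, and independent examples from an unknown distribution. It is *efficient* if it runs in time $\mathrm{poly}(d,\ell,M_0)$ and its hypothesis can be evaluated in such time. It must succeed with probability $2/3$. The hypothesis lists its neurons or halfspaces explicitly, so their number may be any polynomial.

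**Theorem 7.** *Assume NP $\ne$ RP.*

1. *No efficient algorithm learns intersections of halfspaces by functions of halfspaces to accuracy $\frac12+1/\mathrm{poly}(d,\ell,M_0)$.*
2. *Let $\sigma$ be as in Thm. 3, and fix $\gamma>0$. No efficient algorithm learns depth-2 $\sigma$-networks by depth-2 $\sigma$-networks to accuracy $\frac12+\gamma$. This holds even if the target takes only the values $\pm1$ on the support of the distribution.*

### 4.2 Boolean Inputs

The Boolean cube contains no long segments, and $d$ halfspaces separate all its points. Thm. 4 therefore has no analogue there. We can still show that, in the No case, no single neuron correlates with the labels. Define the *path norm* of a network as
$$\|f\|=\|w_0\|_1+\sum_j|c_j|\,\|w_j\|_1.$$

**Theorem 8.** *Fix a positive integer $C$. Given an efficient sampler for a distribution on $\{0,1\}^d\times\{\pm1\}$ with $\mathbb E[y]=0$, it is NP-hard to distinguish the following cases.*

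- *Yes: the label is computed by a DNF with at most $d$ terms, and is fit by a depth-2 ReLU network of width at most $d$ and path norm at most $2d^2$.*
- *No: $|\mathbb E[y\,h(x)]|\le d^{-C}$ for the indicator $h$ of every halfspace. Moreover, $\mathbb E(f(x)-y)^2\ge1-2d^{-C}\|f\|$ for every depth-2 network with a 1-Lipschitz activation.*

Since $C$ is arbitrary, no efficient weak learner for DNF can output halfspaces unless NP = RP. Likewise, no efficient learner for DNF that outputs depth-2 networks of polynomial path norm can improve on the squared loss of the zero predictor by an inverse polynomial amount.

## A Proofs

Throughout, $n$ exceeds a constant that depends on the fixed parameters. Smaller instances can be solved by exhaustive search.

### A.1 Proof of Lemma 1 and Thm. 1

Let $P$ be the polynomial that agrees with $\sigma$ on its leftmost interval. Since $\sigma\ne P$, there is a rational $\tau$ with $\sigma(\tau)\ne P(\tau)$. Choose an integer $h>0$ such that $\tau-h$ lies in the leftmost interval, and put
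$$\Delta(z)=\sum_{i=0}^{q+1}(-1)^i\binom{q+1}{i}\sigma(z-ih).$$
This difference operator annihilates polynomials of degree at most $q$. Hence $\Delta(\tau)=\sigma(\tau)-P(\tau)\neq0$, and $\Delta(z)=0$ when $|z|$ is large. For a large integer $K$, the function $\psi(t)=\Delta(\tau+Kt)/\Delta(\tau)$ proves Lemma 1.

For part 1 of Thm. 1, discard repeated points. Let $w=(1,T,\dots,T^{d-1})$, where the integer $T$ exceeds twice the largest absolute value of a coordinate. The integers $\langle w,x_i\rangle$ are then distinct, so $\sum_iy_i\,\psi(\langle w,x\rangle-\langle w,x_i\rangle)$ fits the sample.

For part 2, note that $\sigma(\langle w,x\rangle+\theta)$ is a polynomial of degree at most $q$ in $(w,\theta)$. Such a polynomial is determined by its values at the $\binom{d+1+q}{q}$ nonnegative integer vectors with coordinate sum at most $q$. By Lagrange interpolation, every neuron is a linear combination of the neurons with these weights, with coefficients independent of $x$. It remains to solve a linear system for the output layer. $\square$

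### A.2 Proof of Corollary 1

Apply Thm. 2 with $\eta/2$ to obtain a graph $G_0$ on $n_0$ vertices, and let $k=\lfloor n_0^{\eta/2}\rfloor$. The graph $G$ has vertex set $[n_0]\times\mathbb Z_k$. Two distinct vertices $(u,i)$ and $(u',i')$ are adjacent if $u=u'$, or if $i=i'$ and $uu'$ is an edge of $G_0$.

Suppose $\chi:[n_0]\to\mathbb Z_k$ is a proper coloring. The sets $\{(u,\chi(u)+j):u\in[n_0]\}$, for $j\in\mathbb Z_k$, are independent and partition $G$. Each of them meets every clique $\{u\}\times\mathbb Z_k$, so each is maximal.

If instead $\alpha(G_0)\le n_0^{\eta/2}$, then $\alpha(G)\le k\,\alpha(G_0)\le n_0^\eta\le n^\eta$. $\square$

### A.3 Proof of Lemma 2

Let $W$ consist of the vectors $w=(\mathbf 1_{S_1},\dots,\mathbf 1_{S_r})$, where each $S_a$ ranges over the $k$ sets of the partition.

Every $w\in W$ has a nonnegative inner product with every direction. This is clear for $e_{a,u}$. For the vector in Eq. (1), maximality implies that $S_a$ meets $\{u\}\cup\Gamma(u)$, so the inner product is at least $1-1=0$. Also $\langle w,s\rangle\ge0$.

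Fix a segment with tuple $v$. Exactly one $w\in W$ has $v_a\in S_a$ for all $a$. For this $w$, independence gives $\langle w,e_{a,u}\rangle=0$ whenever $u\in\Gamma(v_a)$. The remaining directions in $J(v)$ have inner product $1+0-1=0$. Since $\langle w,s\rangle=1$, we get $\langle w,p+ts\rangle=t$.

For any other $w$, some $v_a$ lies outside $S_a$, and so has a neighbor $u\in S_a$. The direction $e_{a,u}$ then contributes at least $H$ to $\langle w,p+ts\rangle$, and all other contributions are nonnegative. $\square$

### A.4 Proof of Lemma 3

Fix $(w,\theta)$. Call a tuple $v$, with step $s=e_{1,v_1}$, *aligned* if
$$\langle w,s\rangle\ne0\quad\text{and}\quad|\langle w,g_j\rangle|\le\frac{|\langle w,s\rangle|}{4n}\ \text{ for all }j\in J(v).$$
We first count the aligned tuples, and then show that the others are rarely close.

**Lemma 4.** *At most $\alpha^r$ tuples are aligned.*

*Proof.* For $a\in[r]$, let
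$$I_a=\{u\in[n]:|w_{a,u}|>|w_{a,z}|\text{ for all }z\in\Gamma(u)\}.$$
Two adjacent vertices cannot both lie in $I_a$, so $|I_a|\le\alpha$.

Let $v$ be aligned, and put $\lambda=|w_{1,v_1}|>0$. The directions of the first kind give $|w_{a,z}|\le\lambda/(4n)$ for all $a$ and all $z\in\Gamma(v_a)$. In particular, $v_1\in I_1$. For $a\ge2$, the direction in Eq. (1) gives
$$|w_{a,v_a}|\ge\lambda-\frac{\lambda}{4n}-(n-1)\frac{\lambda}{4n}=\frac{3\lambda}4,$$
so $v_a\in I_a$. Thus $v\in I_1\times\dots\times I_r$. $\square$

#### A.4.1 Deterministic segments

Put $\lambda_0=\theta$ and $\lambda_j=\langle w,g_j\rangle$ for $j\in[m]$. If the $i$-th segment has tuple $v$ and base point $p$, then
$$\langle w,p\rangle+\theta=\sum_{j\in J(v)\cup\{0\}}\lambda_jR^{ij}.\tag{2}$$

Consider indices $0\le j<j'\le m$ with $\lambda_j\lambda_{j'}\neq0$. The ratio $|\lambda_{j'}R^{ij'}|/|\lambda_jR^{ij}|$ grows by a factor of at least $R\ge4m^2$ when $i$ increases by one. It therefore lies in $(\frac1{2m},2m)$ for at most one $i$. Call $i$ *exceptional* if this happens for some pair $j<j'$. There are at most $\binom{m+1}2\le m^2$ exceptional values.

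Now let $i$ be a value that is not exceptional and whose tuple is not aligned. If $\langle w,s\rangle=0$, the function is not close, by definition. Otherwise some $j\in J(v)$ has $|\lambda_j|>|\langle w,s\rangle|/(4n)$.

In absolute value, the largest term of Eq. (2) is at least $2m$ times each of the others, and there are at most $m$ others. The sum is therefore at least half its largest term, which gives
$$|\langle w,p\rangle+\theta|\ge\frac12|\lambda_j|R>\frac{R}{8n}|\langle w,s\rangle|\ge\Lambda|\langle w,s\rangle|.$$
So only aligned or exceptional segments can be close. Part 1 now follows from Lemma 4.

#### A.4.2 Random segments

By Lemma 4, the tuple is aligned with probability at most $(\alpha/n)^r$. Fix a tuple that is not aligned and has $\langle w,s\rangle\ne0$. Choose $j\in J(v)$ with $|\langle w,g_j\rangle|>|\langle w,s\rangle|/(4n)$, and condition on all the coefficients except $\xi_j$.

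Closeness confines $\xi_j$ to an interval of length
$$\frac{2\Lambda|\langle w,s\rangle|}{|\langle w,g_j\rangle|}<8n\Lambda.$$
This interval contains at most $9n\Lambda$ integers, which proves part 2. $\square$

### A.5 Proofs of Thm. 3, Thm. 4 and Thm. 5

The three reductions share their parameters. Let $r=\lceil8/\epsilon\rceil$, and apply Corollary 1 with $\eta=1/r$. Then $k^r\le n$, and in the No case $\alpha^r\le n$. The sample consists of the $n^r$ segments of Lemma 3(1), where $H\in\{2,2n\}$ and $\Lambda$ are specified below.

Thus $N=Hn^r$. Since $8/\epsilon\le r$ and $r+1\le10/\epsilon$, we have
$$N^\epsilon\ge n^8\ge d\qquad\text{and}\qquad 1/n\le2N^{-\epsilon/10}.\tag{3}$$
The coordinates have $O(n^rm\log R)$ bits, so the reduction takes polynomial time whenever $\log\Lambda=\mathrm{poly}(n)$.

In the No case, each affine function is $\Lambda$-close to at most $n+m^2\le n^5$ segments. By Eq. (3), $N^{1-\epsilon}\le Hn^{r-8}\le2n^{r-7}$. Hence:

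> $(\ast)$ In the No case, for any family of $O(N^{1-\epsilon})$ affine functions, only an $O(n^{-2})$ fraction of the segments have a $\Lambda$-close function in the family.

By Eq. (3) again, it suffices to bound the accuracy by $\frac12+O(1/n)$. We use the following observation.

**Lemma 5.** *If $P$ is a polynomial of degree at most $q$, then $\mathrm{sign}(P(t))=(-1)^{t+1}$ for at most $H/2+q$ values $t\in\{0,\dots,H-1\}$.*

*Proof.* If the signs are correct at both $2i$ and $2i+1$, then $P(2i)<0\le P(2i+1)$. In that case $P$ is nonzero and has a root in $(2i,2i+1]$. This can happen for at most $q$ of the $H/2$ pairs. $\square$

#### A.5.1 Piecewise polynomial activations

Take $H=\Lambda=2n$. In the Yes case, with $W$ from Lemma 2 and $\psi$ from Lemma 1, define
$$f(x)=\sum_{w\in W}\ \sum_{t'=0}^{H-1}(-1)^{t'+1}\,\psi(\langle w,x\rangle-t').\tag{4}$$
At an example $x=p+ts$, all the arguments of $\psi$ are integers. By Lemma 2 exactly one of them is zero, and it has $t'=t$. Hence $f(x)=y$. The width is at most $(q+2)Hk^r=O(n^2)\le N^\epsilon$.

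In the No case, consider a network of width at most $N^{1-\epsilon}$. Apply $(\ast)$ to the functions $\langle w_j,\cdot\rangle+\theta_j-\tau$, where $j$ ranges over the neurons and $\tau$ over the $\beta$ breakpoints.

Take a segment to which none of these functions is close. Along it, the argument of each neuron is either constant or stays inside one polynomial piece of $\sigma$. So $t\mapsto f(p+ts)$ is a polynomial of degree at most $q$ on $[0,H]$. By Lemma 5, the accuracy is at most
$$\frac12+\frac qH+O(n^{-2})=\frac12+O(1/n).$$
This proves Thm. 3.

For Corollary 2, choose $\epsilon\in(0,1)$ with $2C\epsilon+\rho\le1-\epsilon$. Run the assumed algorithm for its time bound, and accept if it returns a network of width at most $N^{1-\epsilon}$ and accuracy at least $0.51$. This distinguishes the two cases of Thm. 3. $\square$

#### A.5.2 Functions of halfspaces

Take $H=\Lambda=2$. In the Yes case, Lemma 2 shows that $y=1$ if and only if $\langle w,x\rangle\ge1$ for all $w\in W$. Here $|W|\le n\le N^\epsilon$.

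In the No case, apply $(\ast)$ to the affine functions that define the halfspaces. If none of them is close to a segment, the two points of that segment belong to the same halfspaces and receive the same prediction. Their labels differ, so the accuracy is at most $\frac12+O(n^{-2})$. This proves Thm. 4. $\square$

#### A.5.3 Smooth activations

Enlarge $L$ to a positive integer that also bounds the Lipschitz constant of $\sigma$. Take
$$H=2n,\qquad\delta=\frac1{2NB^2},\qquad\Lambda=H+\frac{HL^2}{\delta^2}.$$
Then $\log\Lambda=\mathrm{poly}(n)$.

*Yes case.* Since $\sigma$ is continuous and not affine, there are $\tau$ and $h$ for which $\Delta(z)=\sigma(z)-2\sigma(z-h)+\sigma(z-2h)$ has $\Delta(\tau)\ne0$. The second difference annihilates $\ell_\pm$, so $|\Delta(z)|=O(1/|z|)$.

For large $K$, the function $\psi(t)=\Delta(\tau+Kt)/\Delta(\tau)$ therefore has $\psi(0)=1$ and $|\psi(t)|=O(1/K)$ for $|t|\ge1$. Use this $\psi$ in Eq. (4). There are at most $N$ terms, so taking $K$ to be a large constant times $N^2$ gives $|f(x)-y|\le1/N$. The width is $3Hk^r\le N^\epsilon$, and the weights are polynomial in $N$.

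*No case.* Consider a neuron $\sigma(\langle w,\cdot\rangle+\theta)$ whose affine function is not $\Lambda$-close to a given segment. There are two possibilities.

- If $|\langle w,s\rangle|\le\delta/(LH)$, the Lipschitz bound keeps the neuron within $\delta$ of a constant on the segment.
- Otherwise its argument has a fixed sign on the segment, and absolute value at least $(\Lambda-H)|\langle w,s\rangle|\ge L/\delta$. The neuron is then within $\delta$ of $\ell_+$ throughout the segment, or of $\ell_-$ throughout, evaluated at that argument.

In both cases the neuron is within $\delta$ of an affine function of $t$. If $\sigma$ is bounded, then $\ell_\pm$ are constants, and so is this affine function.

Now take a segment to which no neuron is close. There is an affine function $P$ with
$$|f(p+ts)-P(t)|\le NB\delta<1/B\qquad\text{for }0\le t\le H.$$
For a depth-2 network, this follows by summing over the neurons. For bounded $\sigma$ and Lipschitz $F$, take $P$ to be the value of $F$ at the approximating constants.

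Consequently, $yf(x)\ge1/B$ implies $yP(t)>0$. By Lemma 5 and $(\ast)$, this holds for at most a $\frac12+O(1/n)$ fraction of the sample. This proves Thm. 5. $\square$

### A.6 Proof of Thm. 6

Keep the parameters of Sec. A.5, with $\Lambda=H$. Replace the deterministic segments by $T=n^r$ independent random ones, with $Q=9Hn^{r+1}$. The coordinates now have $O(\log N)$ bits, and the Yes case is unchanged. It suffices to show that in the No case, with probability $0.99$, every affine function is close to at most $n^5$ of the segments.

By Lemma 3(2), for each $(w,\theta)$ the event of being close has probability at most $2n^{1-r}$. This event is determined by the signs of three linear forms in $(w,\theta)$, namely $\langle w,s\rangle$ and $\langle w,p\rangle+\theta\pm\Lambda\langle w,s\rangle$. By the bound on the number of faces of a hyperplane arrangement, these events induce at most $\Pi=O(T)^{d+1}$ patterns on any $2T$ segments.

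The relative deviation inequality of Vapnik and Chervonenkis [8, Theorem 5.1] implies that, with probability at least $1-\delta$, every event $A$ in such a class occurs at most
$$2T\Pr(A)+4\ln(4\Pi/\delta)$$
times in $T$ independent draws. For $\delta=0.01$ this is $O(n+d\log n)\le n^5$. $\square$

### A.7 Proof of Thm. 7

Suppose a learner exists. Choose an integer $C\ge1$ such that $(d+\ell+M_0)^C$ bounds its running time and, in part 1, the inverse of its advantage. Set
$$r=4C+2,\qquad\eta=1/r,\qquad\Lambda=H,\qquad Q=9Hn^{r+1}.$$
In part 1 let $H=2$. In part 2 let $H$ be an even constant that is at least $4q/\gamma$.

Given an instance of Corollary 1, generate each example by drawing a random segment and then a uniform point on it. In the Yes case, Secs. A.5.1 and A.5.2 provide a target of width $O(k^r)$, so we may give the learner a bound $M_0=O(n)$. Also $\ell=O(\log n)$ and $d=rn$, so $d+\ell+M_0\le n^2$. We stop the learner after $n^{2C}$ steps and reject malformed outputs.

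In the Yes case, with probability $2/3$ the hypothesis has advantage at least $n^{-2C}$ in part 1, and at least $\gamma$ in part 2.

In the No case, the hypothesis has at most $n^{2C}$ neurons or halfspaces. By Lemma 3(2) and a union bound, a random segment is close to one of the associated affine functions with probability
$$O(n^{2C}\cdot n^{1-r})=O(n^{-2C-1}).$$
Arguing as in Sec. A.5, the advantage is $O(n^{-2C-1})$ in part 1, and at most $q/H+o(1)\le\gamma/2$ in part 2.

Polynomially many fresh examples distinguish the two cases. Hence NP $\subseteq$ BPP, which implies NP = RP. $\square$

### A.8 Proof of Thm. 8

Let $r=4C+8$, and apply Corollary 1 with $\eta=1/(2r)$.

For $b\in\{0,1\}$, define a distribution $\mu_b$ on $(\{0,1\}^2)^n$ as follows. Draw a uniform vertex $v$. The *active* vertices are $\Gamma(v)$ if $b=0$, and $\Gamma(v)\cup\{v\}$ if $b=1$. Each active vertex independently receives a uniform element of $\{01,10,11\}$, and every other vertex receives $00$.

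To generate an example, draw $b\in\{0,1\}^r$ uniformly. Then draw independent $z_a\sim\mu_{b_a}$ and $z'_a\sim\mu_{1-b_a}$ for $a\in[r]$, and output
$$x=(z_1,z_1',\dots,z_r,z_r'),\qquad y=(-1)^{b_1+\dots+b_r}.$$
Thus $d=4rn$ and $\mathbb E[y]=0$.

#### A.8.1 The Yes case

By independence and maximality, a draw from $\mu_0$ vanishes on exactly one set of the partition, namely the one containing $v$. A draw from $\mu_1$ vanishes on none.

Form one term for each $b$ of even weight and each choice of sets $S_1,\dots,S_r$ from the partition. The term requires, for every $a$, that $z_a$ vanish on $S_a$ if $b_a=0$, and that $z_a'$ vanish on $S_a$ if $b_a=1$.

Exactly one term holds when $y=1$, and none holds when $y=-1$. The number of terms is $2^{r-1}k^r\le2^{r-1}\sqrt n\le d$. On the cube, each term equals $\mathrm{ReLU}(1-\sum_{i\in A}x_i)$ for some set $A$ of coordinates. Twice the sum of these neurons, minus one, is the required network.

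#### A.8.2 The No case

We first bound the correlation of the label with complex exponentials. We then pass to halfspaces by Fourier inversion, a standard step in threshold circuit lower bounds (see, e.g., [15]).

**Lemma 6.** *Let $\phi_b(\omega)=\mathbb E_{z\sim\mu_b}e^{\mathrm i\langle\omega,z\rangle}$. For every $\omega\in\mathbb R^{2n}$,*
$$|\phi_0(\omega)-\phi_1(\omega)|^2\le8\alpha(G)/n.$$

*Proof.* For a vertex $u$, put $X=e^{\mathrm i\omega_{u,1}}$, $Y=e^{\mathrm i\omega_{u,2}}$, $\nu_u=(X+Y+XY)/3$ and $\pi_u=1-|\nu_u|^2$. The variance identity for three points gives
$$\pi_u=\tfrac19\big(|X-Y|^2+|1-X|^2+|1-Y|^2\big).$$
Since $|1-XY|\le|1-X|+|1-Y|$, we have $|1-\nu_u|\le\frac23(|1-X|+|1-Y|)$. Hence $|1-\nu_u|^2\le8\pi_u$.

We also have $\phi_0-\phi_1=\mathbb E_v\big[(1-\nu_v)\prod_{u\in\Gamma(v)}\nu_u\big]$. By the Cauchy–Schwarz inequality,
$$|\phi_0-\phi_1|^2\le\frac8n\sum_v\pi_v\prod_{u\in\Gamma(v)}(1-\pi_u).$$
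Mark each vertex $u$ independently with probability $\pi_u$. The last sum is the expected number of marked vertices that have no marked neighbor. These vertices form an independent set, so the sum is at most $\alpha(G)$. $\square$

By independence, for $\omega=(\omega_1,\omega_1',\dots,\omega_r,\omega_r')\in\mathbb R^d$,
$$\mathbb E\big[y\,e^{\mathrm i\langle\omega,x\rangle}\big]=\prod_{a=1}^r\frac{\phi_0(\omega_a)\phi_1(\omega_a')-\phi_1(\omega_a)\phi_0(\omega_a')}2.$$
Since $|\phi_b|\le1$, Lemma 6 bounds each factor by $\sqrt{8\alpha(G)/n}$ in absolute value. As $\alpha(G)\le\sqrt n$, the product is $O(n^{-r/4})=O(n^{-C-2})$.

Every halfspace on $\{0,1\}^d$ can be written with integer weights of magnitude $2^{O(d\log d)}$ [21]. So $h(x)=\mathbf 1[\langle w,x\rangle\in I]$, where $w\in\mathbb Z^d$ and $I$ is an interval of $2^{O(d\log d)}$ integers. Then
$$h(x)=\frac1{2\pi}\int_{-\pi}^{\pi}D(\zeta)\,e^{\mathrm i\zeta\langle w,x\rangle}\,d\zeta,\qquad D(\zeta)=\sum_{j\in I}e^{-\mathrm i\zeta j}.$$
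Because $|D(\zeta)|\le\min(|I|,\pi/|\zeta|)$, the integral of $|D|$ is $O(d\log d)$. Therefore
$$|\mathbb E[y\,h(x)]|=O(d\log d)\cdot n^{-C-2}\le d^{-C}.$$

Finally, let $\sigma$ be 1-Lipschitz, and let $u_0<u_1<\dots$ be the values that $\langle w,x\rangle+\theta$ takes on the cube. Then
$$\sigma(\langle w,x\rangle+\theta)=\sigma(u_0)+\sum_{i\ge1}\big(\sigma(u_i)-\sigma(u_{i-1})\big)\,\mathbf 1[\langle w,x\rangle+\theta\ge u_i].$$
The absolute values of the coefficients in the sum add up to at most $\|w\|_1$. The same expansion applies to the linear part of a network. Using $\mathbb E[y]=0$, we obtain $|\mathbb E[yf(x)]|\le d^{-C}\|f\|$, and so
$$\mathbb E(f(x)-y)^2\ge1-2\,\mathbb E[yf(x)]\ge1-2d^{-C}\|f\|.\qquad\square$$
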